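# Faster Augmentation of Depth First Search Trees, with a Lower Bound for Postorder Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a 2-edge-connected graph with $n$ vertices, $m$ edges and real edge weights, and let $T$ be a depth first search tree of $G$. Galluccio and Proietti showed that a minimum weight set of edges making $T$ 2-edge-connected can be found in $O(M\cdot\alpha(M,n))$ time and $O(M)$ space, where $M=m\cdot\alpha(m,n)$. They asked whether this time is optimal. We give a deterministic algorithm that takes $O(m\cdot\alpha(m,n))$ time and $O(m)$ space, and only adds, subtracts and compares weights.

Both algorithms visit $T$ in postorder, and compute the optimum of each subtree before reading the weights of edges whose lower end comes later. We prove that every deterministic algorithm with this property needs $\Omega(n\cdot\alpha(n,n))$ arithmetic operations on some graphs with $m<2n$, even if it knows the graph in advance and may subtract, multiply and divide. The new bound is therefore optimal for such algorithms on sparse graphs.

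Finally, we let each tree edge demand up to $k$ covering edges, and solve this generalization exactly, for real weights, in $O(k(m+n\log n)\log n)$ time.

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with $n$ vertices and $m$ weighted edges, describing the connections that could be installed in a network. Suppose that the installed ones form a spanning tree $T$. Any edge failure then disconnects the network, and one would like to buy a cheapest set of further edges, denoted $\mathrm{Aug}_2(T,G)$, that makes it 2-edge-connected. This problem is NP-hard [9]. Khuller and Thurimella [13] approximate it within a factor of 2 in $O(m+n\log n)$ time, and better ratios are known at the price of larger running times; see, e.g., [18].

The factor 2 comes from a reduction to the case in which $T$ is a depth first search tree (DFS-tree), which can be solved exactly. For this case Galluccio and Proietti [12, Theorem 5.2] obtained $O(M\cdot\alpha(M,n))$ time and $O(M)$ space, where $M=m\cdot\alpha(m,n)$ and $\alpha$ is the inverse Ackermann function. On sparse graphs their time bound is $\Theta(n\cdot\alpha(n,n)^2)$. To our knowledge, no improvement for arbitrary real weights has been published, and they left its optimality open.

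In this paper we first lower the time to $O(m\cdot\alpha(m,n))$ and the space to $O(m)$. We use the classical greedy dual solution, a special case of the one behind Edmonds' branching algorithm [7]. As in [12], minima are propagated backwards through Tarjan's transmuter [17]. The saving comes from running the same structure forwards at the same time, which makes the second data structure of [12] unnecessary.

We then show that the remaining factor is unavoidable for algorithms of this kind. Both algorithms are *postorder algorithms*: they output the optimum of each subtree before reading weights that belong to later vertices. We prove that any deterministic postorder algorithm needs $\Omega(n\cdot\alpha(n,n))$ operations from $\{+,-,\times,\div\}$ on some graphs with $m<2n$. We do not prove this bound for unrestricted algorithms.

The closest earlier lower bounds either forbid subtraction [4, 16] or hide the future queries from the algorithm [10], while ours does neither. Our hard instances follow the usual double recursion, as in [16] and in the augmented trees of [1]. Bounding by a rank the information that leaves a time interval is also a known idea [15]. The additional step is a substitution argument that copes with arbitrary cancellations.

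Lastly, we allow each tree edge to demand up to $k$ distinct covering edges. The constraints form a network matrix (see [6] for unit demands), so this is a minimum cost flow problem, solvable in $O(m\log n\,(m+n\log n))$ time [14]. The orientation used in [13], with free parallel copies of the tree edges, also reduces it to a minimum cost $k$-arborescence. Zhou [19] recently solved that problem for real weights in $\tilde O(km+k^4n)$ time.

We obtain $O(k(m+n\log n)\log 2\ell)$ time, where $\ell$ is the number of leaves of $T$. This removes the $k^4n$ term for our problem. When $T$ is a path, the method is the familiar one with $k$ shortest path computations (compare [2]). For polynomially bounded integer weights and large $k$, almost-linear flow algorithms [5] remain faster.

The paper is organized as follows. Section 2 fixes the notation. Section 3 describes the algorithm for unit demands, and Section 4 implements and analyzes it. Section 5 proves the lower bound. Section 6 treats higher demands and gives two applications, and Section 7 lists open problems.

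## 2. Basic definitions

Parallel edges are allowed. Let $T$ be a rooted spanning tree of $G$. A path of $T$ is *vertical* if it joins a vertex to one of its ancestors. The non-tree edges are called *links*. A link $f$ *covers* the edges of the tree path $P(f)$ between its ends. The tree $T$ is a *DFS-tree* if every $P(f)$ is vertical. The lower end of $f$ is then its *tail*, and the upper end its *head*. Adding a set of links makes $T$ 2-edge-connected exactly when the links cover all tree edges.

A link of negative weight belongs to every optimal solution. We may give it weight zero and add it to the output, so we assume $w\ge 0$. For a function $y$ on tree edges and an edge set $F$, we write $y(F)=\sum_{e\in F}y(e)$.

A *postorder* of the tree edges is a postorder of their lower ends. For a tree edge $e$, let $S(e)$ consist of $e$ and all the edges below it. Let $\mathrm{opt}(e)$ be the minimum weight of a set of links covering $S(e)$.

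Our algorithms run on a RAM on which weights can be added, subtracted and compared at unit cost. Ackermann's function is given by $A(1,j)=2^j$ and, for $i,j\ge2$, by $A(i,1)=A(i-1,2)$ and $A(i,j)=A(i-1,A(i,j-1))$. It is monotone, and satisfies $A(i,j)\ge 2^j$ and $A(i,j+1)\le A(i+1,j)$. For $m\ge n$, let
$$\alpha(m,n)=\min\{i\ge1 : A(i,\lfloor m/n\rfloor)>\log_2 n\}.$$

## 3. Augmenting DFS-trees by pricing their edges

In this section and the next, $G$ is 2-edge-connected and $T$ is a DFS-tree of $G$.

### 3.1. High-level description of the algorithm

The algorithm gives each tree edge a *price*, in postorder. If $f$ covers $e$, the *residual weight* of $f$ at $e$ is
$$\rho(f,e)=w(f)-y(\{e'\in P(f): e' \text{ is strictly below } e\}).$$
The price of $e$ is
$$y(e)=\min\{\rho(f,e): f \text{ covers } e\},\tag{1}$$
and $\varphi(e)$ denotes a link attaining the minimum.

The tree edges are then scanned from the root downwards. Whenever an unmarked edge $e$ is met, the algorithm outputs $\varphi(e)$ and marks the path from the tail of $\varphi(e)$ up to and including $e$.

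### 3.2. Correctness of the algorithm

The following standard duality argument is included for completeness.

**Lemma 3.1.** *The output is a minimum weight set of links covering $T$, and it is obtained from $\varphi$ in $O(n)$ time. Moreover, $\mathrm{opt}(e)=y(S(e))$ for every tree edge $e$.*

*Proof.* By (1), we have $\rho(f,e)-y(e)\ge0$ whenever $f$ covers $e$. Hence all residual weights and prices are nonnegative, and $w(f)\ge y(P(f))$ for every link. So any set of links covering an edge set $F$ has weight at least $y(F)$.

During the scan, every edge above a marked edge is marked. Thus, when an unmarked edge $e$ is met, all of $S(e)$ is unmarked. It follows that the marked paths partition $E(T)$, which gives the time bound. By (1), the path marked for $e$ has total price $w(\varphi(e))$. The output therefore covers $T$ with weight at most $y(E(T))$, and is optimal. Running the scan on $S(e)$ alone proves the last assertion. ∎

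## 4. Implementing the algorithm

### 4.1. Computing the prices

We use the following result of Tarjan [17]; see also [3].

**Fact 4.1.** *Let the edges of a rooted tree with $\nu$ vertices be labelled by elements of a semigroup, not necessarily commutative. Let at most $K$ vertical paths be given in advance, where $K\ge\nu$. The products along all these paths can be computed in $O(K\cdot\alpha(K,\nu))$ time, using the labels only through the semigroup operation.*

Apply this to the free semigroup on the tree edges. Record each product as a node pointing to its two factors, and discard the nodes that contribute to no requested path. We call the result a *path circuit*.

Every node of the circuit spells a vertical path, and we identify it with that path in our notation. There is one node for each tree edge. Every other node $Q$ is the concatenation of a lower node $Q^-$ and an upper node $Q^+$. Each link $f$ is *attached* to a node spelling $P(f)$, and several links may share a node. No weight is needed to build the circuit.

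**Lemma 4.2.** *Given a path circuit with $C$ nodes, all the values $y(e)$ and $\varphi(e)$, and the total price of every node, can be computed in $O(C+m)$ time and space. The edges may be processed in any given order in which each edge precedes those above it. The weight $w(f)$ is not needed before the lowest edge of $P(f)$ is processed.*

*Proof.* Say that a link *uses* a node $P$ if $P$ is reachable from the node to which the link is attached. Let $\mu(P)$ be the least residual weight, at the lowest edge of $P$, of a link using $P$. A link uses the node of a tree edge $e$ exactly when it covers $e$, so $y(e)=\mu(e)$.

A link uses $P$ if and only if it is attached to $P$ or uses a node that points to $P$. Consequently, $\mu(P)$ is the minimum of the following numbers:
$$
\begin{array}{ll}
w(f) & \text{for each } f \text{ attached to } P,\\
\mu(Q) & \text{for each } Q \text{ with } Q^-=P,\\
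\mu(Q)-y(Q^-) & \text{for each } Q \text{ with } Q^+=P.
\end{array}\tag{2}
$$

We process a tree edge $e$ in three steps.

1. Evaluate (2) for the nodes whose lowest edge is $e$, by decreasing length. Keep with each minimum a link attaining it.
2. Set $y(e)=\mu(e)$, and let $\varphi(e)$ be the link kept with it.
3. Compute $y(Q)=y(Q^-)+y(Q^+)$ for the other nodes $Q$ whose highest edge is $e$, by increasing length.

We check that all operands are available. In step 1, a node $Q$ with $Q^-=P$ has lowest edge $e$ and is longer than $P$, so it has already been treated. If $Q^+=P$, then all of $Q^-$ lies below $e$, so both $\mu(Q)$ and $y(Q^-)$ were computed at earlier edges. In step 3, the node $Q^-$ lies below $e$, while $Q^+$ has highest edge $e$ and is shorter than $Q$.

The required orders are found by bucket sorting. Each node and each link contributes a constant number of operations. ∎

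### 4.2. Reducing the space

A circuit for the whole tree may have superlinear size, so we build it in pieces. Let
$$q=\alpha(m,n),\qquad s=\lceil n/q\rceil,\qquad d=\lceil m/n\rceil .$$
One traversal of $T$ finds the highest edge of every $P(f)$. We cut the postorder sequence of tree edges into *blocks*. A block is closed as soon as it has $s$ edges, or contains the highest edges of at least $ds$ links. There are at most $2q+1$ blocks.

Turn a block $B$ into a rooted tree $T_B$ by identifying the upper ends of those edges of $B$ that have no parent edge in $B$. This tree has $\nu\le\min\{s+1,n\}$ vertices. Postorder numbers increase along $P(f)$, so the *trace* $P(f)\cap B$ is either empty or a vertical path of $T_B$.

**Lemma 4.3.** *A path circuit for all the nonempty traces on a block can be built from their ends in $O(m)$ time and space.*

*Proof.* At most $s$ distinct traces end at the root of $T_B$, and each is determined by its lowest edge. Any other trace contains the highest edge of its link, and this edge is not the last one of $B$. By the closing rule, fewer than $ds$ links have such a trace.

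We can therefore apply Fact 4.1 with $K=(d+1)(s+1)=O(m/q)$. Since $K/\nu\ge m/n$ and $\nu\le n$, we have $\alpha(K,\nu)\le q$. The circuit thus costs $O(Kq)=O(m)$, and attaching the links costs another $O(m)$. ∎

### 4.3. Analysis of the algorithm

**Theorem 4.4.** *Let $G$ be a 2-edge-connected graph with $n$ vertices, $m$ edges and real edge weights, and let $T$ be a DFS-tree of $G$. Then $\mathrm{Aug}_2(T,G)$ can be computed deterministically in $O(m\cdot\alpha(m,n))$ time and $O(m)$ space, using only additions, subtractions and comparisons of weights.*

*Proof.* Process the blocks in order. For each link $f$, keep the lowest unprocessed edge of $P(f)$ and the residual weight of $f$ at that edge. Initially this residual is the input $w(f)$, which need not be read yet.

For a block $B$, first find for each edge the highest edge of $B$ on its path to the root. The ends of each trace are then available in constant time. Build the circuit of Lemma 4.3, and apply Lemma 4.2 to $T_B$ with the stored residuals as weights. The residuals in this local instance equal those in $T$, so we obtain the prices (1) on $B$.

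Next, for each link with a nonempty trace, subtract the price of the trace from the stored residual and advance the stored edge. Then discard the circuit.

Each of the $O(q)$ blocks takes $O(m)$ time, and all of them reuse the same $O(m)$ space. Lemma 3.1 completes the proof. ∎

## 5. A lower bound for postorder algorithms

**Definition 5.1.** A *postorder algorithm* processes the tree edges in a postorder of its choice. It does not access $w(f)$ before it starts to process the lowest edge of $P(f)$, and it computes $\mathrm{opt}(e)$ before it moves on from $e$.

The algorithm of [12] is of this kind. So is ours, since by Lemma 3.1 we get $\mathrm{opt}(e)$ by adding $y(e)$ to the values of the child edges of $e$.

For the lower bound, the algorithm may depend arbitrarily on $G$ and $T$. Starting from the weights and from real constants, it may add, subtract, multiply, divide, and branch on comparisons. We count only the four arithmetic operations. We first prove a bound for sums along tree paths, and then transfer it to augmentation.

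### 5.1. Building the hard queries

A *query* in a rooted tree is a pair $(v,u)$, where $v$ is a leaf and $u$ is an ancestor of $v$, possibly $v$ itself. We write $[v,u]$ for the set of vertices on the path between them.

For $i,j\ge0$ we define a complete binary tree $R(i,j)$ with exactly $j$ queries at each leaf, repetitions being allowed. Its number of leaves is denoted by $N(i,j)$.

If $i=0$ or $j=0$, the tree is a single vertex $v$ with $j$ queries $(v,v)$. Otherwise let $g=2N(i,j-1)$, and proceed as follows.

1. Take a copy of $R(i-1,g)$, called the *top*.
2. Give each leaf $c$ of the top two children, each the root of a copy of $R(i,j-1)$ with its queries. There are now $g$ leaves below $c$.
3. Replace the $g$ queries $(c,u)$ of the top by queries $(v,u)$, using each leaf $v$ below $c$ once. We call these queries *long*.

**Lemma 5.2.** *For $i\ge1$ we have $8N(i,1)\le A(i+4,1)$.*

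*Proof.* Put $g_i(j)=2N(i,j)$. For $i,j\ge1$ the construction gives $g_i(j)=g\cdot g_{i-1}(g)$, where $g=g_i(j-1)$. Hence $g_1(j)=2^{j+1}$, and $g_i(j)\ge 2^{j+1}$ for all $i\ge1$.

We show by double induction that $4g_i(j)\le A(i,2j+3)$ for $i\ge1$. This is clear if $i=1$ or $j=0$. Otherwise put $g'=g_{i-1}(g)$, so that $g'\ge g\ge2$. By induction, $A(i,2j+1)\ge4g\ge2g+3$. Therefore
$$A(i,2j+2)\ge A(i-1,2g+3)\ge4g',$$
and so
$$A(i,2j+3)\ge2^{4g'}\ge4gg'=4g_i(j).$$
Taking $j=1$ gives $8N(i,1)\le A(i,5)\le A(i+4,1)$. ∎

### 5.2. Counting the wires

Fix a postorder of the vertices of a rooted tree, and give each vertex $a$ a real variable $x_a$. A *network* is a finite set of *wires*, each going from a vertex to any later vertex. Parallel wires are allowed. A wire leaving $a$ carries a fixed real linear combination of $x_a$ and of the values on the wires entering $a$. We say that $a$ *knows* every such combination.

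The network *answers* the query $(v,u)$ if $u$ knows a linear form
$$\sum_{a\in[v,u]}x_a+\psi,\tag{3}$$
where $\psi$ is any linear form in the variables of the vertices that precede $v$. The application only needs $\psi=0$, but the induction needs the extra freedom.

**Lemma 5.3.** *For every postorder of $R(i,j)$, a network answering all its queries has at least $i\cdot j\cdot N(i,j)$ wires.*

*Proof.* We use induction on $i$, and for fixed $i$ on $j$. The claim is trivial if $ij=0$. Let $i,j\ge1$, $N=N(i,j)$ and $g=2N(i,j-1)$. We exhibit three disjoint sets of wires.

*Wires inside the lower copies.* Each copy of $R(i,j-1)$ is consecutive in the postorder. Set all the variables outside one such copy to zero. The wires entering it then carry zero, so the wires with both ends in it form a network answering its queries. By induction, the copies contain at least $i(j-1)N$ wires in total.

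*Wires removed by substitution.* For a leaf $c$ of the top, let $W_c$ be the set of its proper descendants. This set is consecutive in the postorder and is immediately followed by $c$. From now on, set the variables of the non-leaf vertices of every $W_c$ to zero.

Let $p_c$ be the vector of the $g$ leaf variables of $W_c$, and let $z_c$ be the vector of values on the wires entering $W_c$. The values on the wires leaving $W_c$ form a vector
$$C_c\,p_c+D_c\,z_c,$$
for fixed matrices $C_c$ and $D_c$.

We claim that $C_c$ has rank $g$. Otherwise, give $p_c$ a nonzero value in the kernel of $C_c$, and give all other variables the value zero. All wires entering or leaving $W_c$ then carry zero. Hence every form known outside $W_c$ evaluates to zero. Let $v$ be the first leaf of $W_c$ with $x_v\ne0$. The long query of $v$ is answered outside $W_c$, yet its form (3) evaluates to $x_v$. This contradiction proves the claim.

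Choose $g$ wires leaving $W_c$ whose rows in $C_c$ are independent. There is then a matrix $E_c$ such that all of them carry zero whenever
$$p_c=E_c\,z_c.\tag{4}$$
The top has $N/g$ leaves, so $N$ distinct wires are chosen in all.

*The remaining wires.* Impose (4) for each $c$ in turn, following the postorder. Each $p_c$ becomes a linear function of the top variables that precede $c$. Delete the chosen wires, which now carry zero. Merge each $W_c$ into $c$, and drop the wires with both ends in $W_c\cup\{c\}$.

By (4), every value formerly known in $W_c\cup\{c\}$ is a linear combination of $x_c$ and of the values entering the merged vertex. We have thus obtained a network on the top, ordered by a postorder of the top.

Consider a query $(c,u)$ of the top, and the long query $(v,u)$ that replaced it. The vertex $u$ knows the form
$$\sum_{a\in[c,u]}x_a+x_v+\psi .$$
Here $x_v+\psi$ involves only top variables preceding $c$, and vectors $p_{c'}$ with $c'$ equal to or preceding $c$. After the substitution, it involves only top variables preceding $c$. So the new network answers all the queries of $R(i-1,g)$. By induction it has at least $(i-1)\,g\,(N/g)=(i-1)N$ wires.

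Altogether there are at least $i(j-1)N+N+(i-1)N=ijN$ wires. ∎

### 5.3. From path sums to augmentation

**Theorem 5.4.** *For every sufficiently large $n$, there is a simple 2-edge-connected graph with $n$ vertices and fewer than $2n$ edges, together with a DFS-tree, on which every deterministic postorder algorithm performs $\Omega(n\cdot\alpha(n,n))$ arithmetic operations for some positive weights.*

*Proof.* Let $i=\alpha(n,n)-5\ge1$, $R=R(i,1)$ and $N=N(i,1)$. By Lemma 5.2 and the definition of $\alpha$, we have $8N\le\log_2n$.

*The graph.* For a vertex $a$ of $R$, let $q_a$ be the number of queries of the form $(v,a)$. Replace $a$ by a vertical path $\Pi_a$ with $q_a+2$ edges. Identify the upper end of $\Pi_a$ with the lower end of the path of the parent of $a$. Then add two kinds of links:

- a link $f_a$ joining the two ends of $\Pi_a$;
- for the $h$-th query $(v,a)$ ending at $a$, a link whose tail is the lower end of $\Pi_v$ and whose highest edge is the $h$-th lowest edge of $\Pi_a$.

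This gives $5N-2$ tree edges and $3N-1$ links. Take $t=\lfloor(n-1)/(5N)\rfloor$ copies and identify their roots. Lengthen the topmost path of one copy, together with its link $f_a$, so that there are exactly $n$ vertices. The graph has the stated properties, and $tN\ge n/6$ for large $n$.

*The weights.* Let $\eta$ be any function that is positive on the lowest $q_a+1$ edges of each $\Pi_a$ and zero on the other tree edges. Set $w(f)=\eta(P(f))$.

Sending a link to the highest positive edge that it covers is a bijection between links and positive edges. So the map from the positive coordinates of $\eta$ to $w$ is triangular with unit diagonal. The weight vectors obtained in this way therefore form a nonempty open set $\mathcal U$.

For these weights, (1) gives $y=\eta$. Indeed, suppose that this holds below an edge $e$ of $\Pi_a$. Then every link covering $e$ has residual weight at least $\eta(e)$ at $e$. Equality holds for the query link with highest edge $e$ if there is one, and for $f_a$ otherwise.

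Write $x_a=w(f_a)=\eta(\Pi_a)$, and let $R_a$ be the set of descendants of $a$, including $a$. Let $e$ be the highest edge of $\Pi_a$. Let $e'$ be the highest edge of the link $f$ of a query $(v,a)$. By Lemma 3.1,
$$\mathrm{opt}(e)=\sum_{b\in R_a}x_b,\qquad \mathrm{opt}(e')=w(f)+\sum_{b\in R_a\setminus[v,a]}x_b .$$
Hence, throughout $\mathcal U$,
$$\mathrm{opt}(e)-\mathrm{opt}(e')=\sum_{b\in[v,a]}x_b-w(f).\tag{5}$$

*The network.* The algorithm has countably many finite computation paths, and each is followed on a semialgebraic set of inputs. A semialgebraic set with empty interior has measure zero. So some path is followed on a nonempty open subset of $\mathcal U$. On this subset, every computed number is a rational function of the weights.

Along this path the edges of each $\Pi_a$ are processed consecutively, and we call this period *phase $a$*. The phases of one copy of $R$ occur in a postorder of that copy.

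Fix a copy, and take differentials with respect to its variables $x_a$ at a point of the open subset. Regard $x_a$ as produced in phase $a$; it cannot be accessed earlier. Constants, the other weights, and numbers computed before the phases of the copy all have differential zero. The differential of the result of an arithmetic operation is a linear combination of those of its two operands.

Whenever an arithmetic operation or an output of phase $a$ uses a number produced in an earlier phase $b$ of the copy, create a wire from $b$ to $a$ carrying the differential of that number. This defines a network on $R$. Both values on the left of (5) are computed in phase $a$, so the network answers every query, with $\psi=0$. By Lemma 5.3 it has at least $iN$ wires.

Different copies have disjoint phases. Each operation creates at most two wires, and each of the $n-1$ outputs creates at most one. The number of operations is thus at least
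$$\frac{itN-n}{2}\ \ge\ \frac{(i-6)\,n}{12}\ =\ \Omega(n\cdot\alpha(n,n)).\qquad ∎$$

## 6. Augmenting DFS-trees with higher demands

Now let each tree edge $e$ have an integer *demand* $b(e)$, and let $k=\max_e b(e)\ge1$. For a set $X$ of links, let $c_X(e)$ be the number of its links that cover $e$. We call $X$ a *$b$-cover* if $c_X\ge b$, and we call $b$ *feasible* if a $b$-cover exists. It is convenient to allow negative demands.

Let $y\ge0$ be a function on the tree edges. The pair $(X,y)$ is *certified for $b$* if:

- **(C1)** $w(f)\le y(P(f))$ for $f\in X$, and $w(f)\ge y(P(f))$ for $f\notin X$;
- **(C2)** $c_X(e)\ge b(e)$ for all $e$, with equality whenever $y(e)>0$.

In this case $X$ is a minimum weight $b$-cover. Indeed, for any $b$-cover $X'$, conditions (C1) and (C2) give
$$w(X')-w(X)\ \ge\ \sum_e y(e)\,\bigl(c_{X'}(e)-c_X(e)\bigr)\ \ge\ 0 .$$

### 6.1. Changing the demands along a path

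The next lemma is one step of the successive shortest path method [8], stated in our notation. We write $\chi_Q$ for the characteristic vector of a path $Q$.

**Lemma 6.1.** *Let $(X,y)$ be certified for $b$, let $Q$ be a vertical path, and let $b'=b\pm\chi_Q$ be feasible. A pair certified for $b'$ can be found by one shortest path computation with nonnegative lengths, in a digraph with one arc per link and at most two arcs per tree edge.*

*Proof.* Put $z=c_X-b$. Build a digraph on the vertices of $T$ with the following arcs:

- for each tree edge $e$, a downward arc of cost 0, and also an upward arc of cost 0 if $z(e)>0$;
- for each link $f\notin X$, an upward arc of cost $w(f)$;
- for each link $f\in X$, a downward arc of cost $-w(f)$.

Choose a potential $\pi$ that increases by $y(e)$ from the lower to the upper end of each edge $e$. The *length* of an arc $(u,v)$ is its cost plus $\pi(u)-\pi(v)$. Given $z\ge0$, the pair is certified if and only if all lengths are nonnegative.

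Let $s$ and $t$ be the lower and upper ends of $Q$ if the sign is $+$, and the reverse otherwise. We show that $t$ is reachable from $s$. Take a $b'$-cover $X'$ and put $z'=c_{X'}-b'$. Send one unit along the arc of each link in $X\triangle X'$. Send $|z'(e)-z(e)|$ units along each tree edge $e$, downwards if $z'(e)>z(e)$ and upwards otherwise. The net flow leaving the subtree below $e$ is then $b'(e)-b(e)$, for every $e$. So we have a unit flow from $s$ to $t$.

Take a simple shortest path from $s$ to $t$. Switch the membership in $X$ of each link on it. Increase $z$ by one on its downward tree arcs, and decrease $z$ by one on its upward tree arcs. Counting the crossings of the cut of each tree edge gives $c_X-z=b'$ for the new $X$ and $z$. Also $z\ge0$ still holds.

Finally, add $\min\{\mathrm{dist}(s,v),\mathrm{dist}(s,t)\}$ to each $\pi(v)$. All lengths stay nonnegative, and those on the path become zero. Every new arc is the reversal of an arc of the path, so it also has length zero. The differences of the new potential give the required $y$. ∎

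### 6.2. Description and correctness of the algorithm

The algorithm is recursive. It receives a tree, weighted links and feasible demands $b\le k$, and it returns a certified pair. Let $\ell$ be the number of leaves, that is, of vertices without children. Call a link *outer* if its head is the root, and *inner* otherwise.

1. Among the outer links with a common tail, keep only the $k+1$ lightest.
2. If $\ell=1$, the tree is a path $Q$. The pair $(\emptyset,0)$ is certified for $b-k\chi_Q$. Apply Lemma 6.1 $k$ times and return.
3. Otherwise, choose a lowest vertex $c$ with more than $2\ell/3$ leaves below it. Let $B$ be a union of branches below $c$ that has between $\ell/3$ and $2\ell/3$ leaves. Let $U$ be the tree formed by the other edges. Call a link *crossing* if it covers edges of both $B$ and $U$.
4. Solve $B$ recursively, with the links restricted to $B$. Let $(X_B,y_B)$ be the result.
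5. Solve $U$ recursively, with the links restricted to $U$, giving each crossing link the weight
$$w'(f)=\max\{0,\ w(f)-y_B(P(f)\cap B)\}.$$
Let $(X_U,y_U)$ be the result. If $X_U$ has more than $k$ crossing links, keep only the $k$ that reach highest.
6. Put $X=X_B\cup X_U$ and $y=(y_B,y_U)$. Let $Z$ be the set of crossing links in $X_U\setminus X_B$, and put
$$b^*=b+\sum_{f\in Z}\chi_{P(f)\cap B}.$$
Starting from $(X,y)$, apply Lemma 6.1 $|Z|\le k$ times to lower the demands from $b^*$ to $b$.

The set $B$ in step 3 exists. Each branch below $c$ has at most $2\ell/3$ leaves. We take a single branch with at least $\ell/3$ leaves if there is one, and otherwise add branches until $\ell/3$ is reached. Some branch below $c$ stays in $U$, so the leaves of $B$ and $U$ partition those of the tree. Thus $U$ also has at most $2\ell/3$ leaves. Step 1 and the restrictions preserve feasibility.

**Lemma 6.2.** *The algorithm returns a pair certified for $b$.*

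*Proof.* We use induction on $\ell$, and at first ignore the links discarded in step 1. The case $\ell=1$ follows from Lemma 6.1.

In $U$ all crossing links start at $c$, so their paths are nested. If a link is dropped from $X_U$ in step 5, each of its edges in $U$ was covered more than $k$ times, and so has price zero. These edges are still covered at least $k$ times afterwards. Hence $(X_U,y_U)$ remains certified.

We now show that $(X,y)$ is certified for $b^*$. Condition (C1) is inherited for the links that are not crossing. For a crossing link $f$, put $\beta=y_B(P(f)\cap B)$ and $\gamma=y_U(P(f)\cap U)$. There are three cases.

- If $f\in X_B$, then $w(f)\le\beta\le\beta+\gamma$.
- If $f\in X_U\setminus X_B$, then $w(f)-\beta\le w'(f)\le\gamma$.
- If $f\notin X$, then $w(f)\ge\beta$, and so $w(f)-\beta=w'(f)\ge\gamma$.

This proves (C1). On $B$ we have $c_X-b^*=c_{X_B}-b$, so (C2) holds there. On $U$, the only coverage added to $c_{X_U}$ comes from crossing links $f\in X_B\setminus X_U$. Such a link has $w'(f)=0$ because $f\in X_B$, and $\gamma\le w'(f)$ because $f\notin X_U$. It therefore covers only edges of price zero in $U$, and (C2) holds on $U$ too.

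By Lemma 6.1, step 6 ends with a pair certified for $b$.

It remains to verify (C1) for a link $f$ discarded in step 1. It is parallel to $k+1$ retained links that are no heavier. If one of these is outside the final $X$, then $y(P(f))\le w(f)$. Otherwise every edge of $P(f)$ is covered more than $k$ times, so $y(P(f))=0\le w(f)$. ∎

### 6.3. Analysis of the algorithm

**Theorem 6.3.** *Let $G$ have $n$ vertices, $m$ edges and real edge weights, and let $T$ be a DFS-tree of $G$ with $\ell$ leaves. For feasible integer demands $b$ with maximum $k\ge1$, a minimum weight $b$-cover can be computed deterministically in $O(k(m+n\log n)\log 2\ell)$ time, using only additions, subtractions and comparisons of weights.*

*Proof.* Correctness is Lemma 6.2. Consider a call with $n'$ vertices and $m'$ inner links. By linear-time selection, step 1 takes time proportional to $n'$ plus the number of links received. We charge the latter to the parent call, or to the input at the top level. After step 1 there are $O(m'+kn')$ links. Splitting the instance and combining the results take time proportional to this number, since path prices are differences of potentials.

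The call makes at most $k$ shortest path computations. Among the outer links with a given tail, a shortest path needs only the lightest one outside $X$ and the heaviest one in $X$. We keep these two groups in heaps, built in $O(kn')$ total time. A simple path has at most two arcs at the root, so each application of Lemma 6.1 causes $O(1)$ heap updates. With Dijkstra's algorithm and Fibonacci heaps [11], the call costs
$$O\bigl(k\,(m'+n'\log n'+\log(k+1))\bigr),$$
excluding its recursive calls.

The trees at one level of the recursion are edge-disjoint, so their values $n'$ sum to at most $2n$. An inner link of a call contains the highest edge of the original link, so the values $m'$ sum to at most $m$. A level has at most $\ell$ calls. Feasibility gives $k\le m$, and hence $\ell\log(k+1)=O(m+n\log n)$.

Each level therefore costs $O(k(m+n\log n))$, and there are $O(\log2\ell)$ levels. ∎

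### 6.4. Applications

Let $\mathrm{Aug}_\lambda(H,G)$ denote a minimum weight set of edges of $G$ whose addition makes the spanning subgraph $H$ $\lambda$-edge-connected. The problem of [12] is the case $h=1$, $\lambda=2$ of the following.

**Corollary 6.4.** *Let $G$ be $\lambda$-edge-connected, and let $H$ consist of at least $h$ parallel copies of each edge of a DFS-tree of $G$. If $h<\lambda\le2h$, then $\mathrm{Aug}_\lambda(H,G)$ can be computed in $O((\lambda-h)(m+n\log n)\log n)$ time.*

*Proof.* A cut that crosses two or more tree edges already contains at least $2h\ge\lambda$ edges of $H$. The cut that crosses only the tree edge $e$ contains the copies of $e$ in $H$ and the edges outside $H$ that cover $e$. Apply Theorem 6.3 with the edges outside $H$ as links, and with $b(e)$ equal to $\lambda$ minus the multiplicity of $e$ in $H$. ∎

The splitting technique of [13] carries both algorithms over to arbitrary trees.

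**Corollary 6.5.** *Let $T$ be any spanning tree of a 2-edge-connected graph $G$ with nonnegative weights. A 2-approximation of $\mathrm{Aug}_2(T,G)$ can be found in $O(m\cdot\alpha(m,n))$ time and $O(m)$ space. For feasible demands $b\le k$, a 2-approximate $b$-cover can be found in $O(k(m+n\log n)\log n)$ time.*

*Proof.* Root $T$ and split each link at the lowest common ancestor of its ends, which can be done within the stated bounds [17]. This gives at most two vertical links, and each receives the full weight of the original. The optimum at most doubles.

Solve the new instance by Theorem 4.4 or Theorem 6.3, and take every original link of which some half was chosen. This does not increase the weight. The two halves of a link cover disjoint sets of edges, so no tree edge loses coverage. ∎

## 7. Conclusions

A DFS-tree with real weights can be optimally augmented in $O(m\cdot\alpha(m,n))$ time and linear space. This improves both bounds of [12] and shows that the running time given there is not optimal. On sparse graphs, the new time bound cannot be improved by any deterministic postorder algorithm. Demands up to $k$ can be met in near-linear time multiplied by $k$.

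Three questions remain open.

1. Is there a linear-time algorithm for arbitrary real weights? Theorem 5.4 does not exclude one that reads ahead, follows another order, or postpones the subtree optima.
2. For postorder algorithms on denser graphs, is the true bound closer to $m\cdot\alpha(m,n)$ or to $m+n\cdot\alpha(n,n)$?
3. Can the factor $\log2\ell$ in Theorem 6.3 be removed, so that trees cost no more than paths?
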